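# Estimating the Distribution of the Maximal Deviation of a Quantile Smoother: A Sharp Continuity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrap bands for a quantile curve rest on an estimate of the distribution of a maximal deviation. We determine how much continuity of the conditional density such an estimate requires. The setting is the local constant quantile smoother, centred at its population version, with one regressor, a Lipschitz curve and design density, and a polynomially small bandwidth $h$ that exceeds $n^{-1/3}$ by a power of $n$. Suppose the log conditional density has modulus of continuity $c/\log\log(1/\delta)$. If $c>\pi/\sqrt8$, the minimax Kolmogorov risk tends to the trivial value $1/2$. If $c<\pi/\sqrt8$, an explicit deconvolution estimator is uniformly consistent. The usual methods need much more. For a logarithmic modulus $\omega$, the Gaussian approximation is uniformly consistent exactly when $\omega(h)\log n\to0$, and the pairs bootstrap exactly when $\omega(h)\sqrt{\log n}\to0$. We also construct a fixed error density, continuous and positive near the quantile, for which the unweighted residual bootstrap band has coverage tending to zero along a subsequence.

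*Keywords:* Bootstrap, Quantile Regression, Confidence Bands, Minimax Lower Bound, Deconvolution, Partial Linear Model

*JEL classification:* C14; C21

## 1 Introduction

A confidence band for a quantile curve is usually obtained by adding and subtracting a critical value from a smoother. The critical value is a quantile of the maximal deviation of the smoother, whose distribution has to be estimated. Härdle and Song (2010) use a Gaussian approximation and its Gumbel limit, following Bickel and Rosenblatt (1973). Because that limit is approached slowly (Hall, 1991), Härdle, Ritov and Song (2009) propose a residual bootstrap; see also Song et al. (2012).

Assumption (A2) of Härdle, Ritov and Song first asks for a continuous conditional density, and then makes this precise through an expansion with a quadratic remainder. Later work also relies on smooth densities. Examples are Chao et al. (2017) for kernel estimators and Belloni et al. (2019) for series estimators. For a single sample quantile, a continuous positive density suffices for the bootstrap (Bickel and Freedman, 1981), while a jump at the quantile makes it fail (Huang et al., 1996; Knight, 1998). One might therefore expect continuity to suffice for the maximal deviation too.

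This paper shows that it does not suffice for any method, and locates the boundary. Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. with design density $f_X$, conditional density $f(y|x)$ and $p$-quantile curve $l(x)$. Let $l_h$ be the local constant quantile smoother and $\bar l_h$ its population version. Let $\omega$ be a modulus of continuity of $\log f$ near the curve. Under the assumptions of Section 2, the results for the distribution of $\sup|l_h-\bar l_h|$ are as follows.

| Method | Uniform consistency |
|---|---|
| Gaussian approximation, with the true densities | if and only if $\omega(h)\log n\to0$ |
| Pairs bootstrap | if and only if $\omega(h)\sqrt{\log n}\to0$ |
| Best method, for $\omega(\delta)=c/\log\log(1/\delta)$ | yes if $c<\pi/\sqrt8$, no if $c>\pi/\sqrt8$ |

The constant does not depend on $p$, the kernel or the bandwidth.

The reason for the threshold can be described briefly. In one smoothing window the data reveal the shape of the distribution function very accurately. The position $z$ of the quantile within that shape is seen only with standard normal noise. Put $u=\sqrt{2\log(1/h)}$. A dip of relative depth $w$ in the density makes the probability of a large deviation proportional to $e^{-uw|z|}$. The $1/h$ windows together allow the noise to be deconvolved up to frequency $u/\sqrt2$. Reproducing $e^{-uw|z|}$ with small *relative* error takes frequencies up to $(2/\pi)uw\log u^2$. The two frequencies agree when $w\log u^2=\pi/\sqrt8$.

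Several ingredients are borrowed. Comparing two nearly indistinguishable Gaussian mixtures, obtained by duality, is the method of Lepski et al. (1999) and Cai and Low (2011) for nonsmooth functionals. Deconvolution kernels are due to Stefanski and Carroll (1990). The link between decay and bandwidth through a logarithmic integral is classical (Beurling and Malliavin, 1962; Koosis, 1988), and our kernel is a product of the windows of van der Maas (1954).

We centre at $\bar l_h$ so that the smoothing bias, a separate obstacle, plays no role. In the bootstrap counterexample $\bar l_h=l$. The lower bound concerns the distribution that the bootstrap is meant to approximate. It does not rule out bands obtained by inverting sign tests, which avoid that distribution. The case $c=\pi/\sqrt8$ is left open.

Section 2 gives the lower bound and the matching estimator. Section 3 transfers them to partial linear models (PLMs). Section 4 compares the bootstrap with the Gaussian approximation. All proofs are in Section 5.

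## 2 The threshold in the univariate case

Fix $p\in(0,1)$, a compact interval $J\subset(0,1)$ of positive length, and $\lambda>1/\min(p,1-p)$. A *logarithmic modulus* is a positive nondecreasing function $\omega$ on $(0,1/20]$ with $\omega(0+)=0$ and $\omega(\delta)\le C\omega(\delta^2)$. It is bounded below by a negative power of $\log(1/\delta)$ for small $\delta$. Examples are such powers themselves and
$$\omega_c(\delta)=\frac{c}{\log\log(1/\delta)}.$$

Let $\mathcal P(\omega)$ be the class of laws satisfying the following two assumptions.

**(A1).** $X$ takes values in $[0,1]$ and $f_X\ge1/\lambda$ there. Both $f_X$ and $l$ are Lipschitz with constant $\lambda$.

**(A2).** On the strip $|y-l(x)|\le1/\lambda$ we have $1/\lambda\le f(y|x)\le\lambda$. For two points of the strip with $\max(|x-x'|,|y-y'|)\le\delta\le1/20$,
$$|\log f(y|x)-\log f(y'|x')|\le\omega(\delta).$$

The next two assumptions are in force throughout.

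**(A3).** $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere. $K'$ is Lipschitz on $\mathbb R$ and $K''$ has bounded variation.

**(A4).** $n^{-a_2}\le h\le n^{-a_1}$ for constants $0<a_1\le a_2<1/3$.

The quartic kernel and $h\asymp n^{-1/5}$ qualify. With $\|\cdot\|$ the $L_2$ norm and $K_h=h^{-1}K(\cdot/h)$, put
$$k=\frac1h,\quad u=\sqrt{2\log k},\quad \sigma^2=\frac{p(1-p)\|K\|^2}{nh},\quad r=\frac{K*K}{\|K\|^2},\quad \kappa=\frac{\|K'\|^2}{\|K\|^2}.$$
By (A4), $z_n=\sqrt{h/\sigma}$ grows at least like a power of $n$. We often measure the regressor in bandwidth units, $s=x/h\in I=J/h$, and use $s$ and $x$ interchangeably as first arguments. The letters $C$ and $a$ denote large and small positive constants that may change from place to place. All order symbols are uniform over $\mathcal P(\omega)$.

Let $\hat f_X(x)=n^{-1}\sum_iK_h(x-X_i)$ and $\bar f_X=\mathsf E\hat f_X$. Define
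$$\hat H(x,y)=\frac{\sum_iK_h(x-X_i)(\mathbf 1\{Y_i\le y\}-p)}{n\sigma\hat f_X(x)^{1/2}},\qquad H(x,y)=\frac{\mathsf E\,K_h(x-X)(\mathbf 1\{Y\le y\}-p)}{\sigma\bar f_X(x)^{1/2}}.$$
Let $\hat Q(x,z)=\inf\{y:\hat H(x,y)\ge z\}$, and define $Q$ from $H$ in the same way. Then $l_h=\hat Q(\cdot,0)$ and $\bar l_h=Q(\cdot,0)$, and $|\bar l_h-l|\le\lambda h$. The object to be estimated is
$$G(t)=G_{n,P}(t)=\mathsf P\Big\{\sup_{x\in J}|l_h(x)-\bar l_h(x)|\le\sigma t\Big\}.$$

Let $Z(s)=\|K\|^{-1}\int K(s-v)\,d\mathbb B(v)$, where $\mathbb B$ is a Brownian motion. This stationary process has covariance $r$ with $r''(0)=-\kappa$. Its paths are twice continuously differentiable, and its values at distance at least 2 are independent.

**LEMMA 2.1** *Under (A1)–(A4), on a suitable probability space,*
$$\sup_{x\in J,\ |y-l(x)|\le3\lambda h}|\hat H(x,y)-H(x,y)-Z(x/h)|=\mathcal O_p(\sqrt{h\log n}).$$

The lemma turns $G(t)$ into the probability that $Z$ stays between two barriers. For $0\le t\le u^2$ and $|z|\le2z_n$, put
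$$B_\pm(s,z)=\pm[H\{s,Q(s,z)\pm\sigma t\}-z],\qquad \hat B_\pm(s,z)=\pm[\hat H\{s,\hat Q(s,z)\pm\sigma t\}-z],$$
with $t$ suppressed. The barriers are $-B_+(\cdot,0)$ and $B_-(\cdot,0)$. To first order they equal $\mp t\,m(x)$, where
$$m(x)=f\{l(x)|x\}\sqrt{f_X(x)}.$$

The barriers may oscillate quickly, so we need a crossing formula that does not involve their derivatives. Fix $\eta\in(0,1/4)$, and let $[b]$ be the point of $[(1-\eta)u,(1+\eta)u]$ nearest to $b$. With $\sup\emptyset=0$, define
$$\Lambda_\gamma(b)=\frac{\sqrt\kappa}{2\pi}\int_{\mathbb R}\ \sup_{s'\in I,\,|s'-s|<1}\exp\Big\{-\frac{[b(s')]^2+\gamma\kappa u^2(s'-s)^2}{2}\Big\}\,ds,\qquad \Lambda=\Lambda_1 .$$

**LEMMA 2.2** *Take any sequence of laws in $\mathcal P(\omega)$ and any $t=t_n\ge0$. Let $b_\pm$ be continuous functions with $b_\pm(s)=t\,m(x)\{1+o(1)\}+o(u)$ uniformly on $I$. Then*
$$\mathsf P(-b_+\le Z\le b_-\text{ on }I)=\exp\{-\Lambda(b_+)-\Lambda(b_-)\}+o(1).$$

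The main result is the following lower bound. The infimum is over all estimators, and the risk $1/2$ is attained by the constant $\hat G\equiv1/2$.

**THEOREM 2.1** *Assume (A3) and (A4). If $c>\pi/\sqrt8$, then*
$$\lim_{n\to\infty}\ \inf_{\hat G}\ \sup_{P\in\mathcal P(\omega_c)}\mathsf E\sup_t|\hat G(t)-G_{n,P}(t)|=\frac12 .$$
*This remains true if $X$ is known to be uniform. When $nh^5\ge\log^3n$, it remains true if, in addition, $l'$ is required to be Lipschitz with constant 1.*

Thus a bounded second derivative does not help once the bandwidth exceeds $n^{-1/5}$ by the factor $(\log n)^{3/5}$. Critical values cannot be estimated either.

**COROLLARY 2.1** *Under the conditions of Theorem 2.1, for all statistics $\hat d_n$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(\omega_c)}\mathsf P\{G_{n,P}(\hat d_n)\notin[\varepsilon,1-\varepsilon]\}\ge\tfrac12 .$$

To show that the constant is sharp, we need a band-limited kernel that decays exponentially over a long range. Write $\mathcal F$ for the Fourier transform.

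**LEMMA 2.3** *Let $\theta>2c'/\pi>0$ and $L=c'u/\log u^2$. For large $n$ there is a real even function $W$ with $\int W=1$, with $\mathcal FW$ supported in $[-\theta u,\theta u]$, and with $\int|z|^j|W(z)|\,dz=\mathcal O(1)$ for each $j\ge0$, such that*
$$\int|W(z)|\,\big(e^{\min(L|z|,\,u^2)}-1\big)\,dz\to0. \tag{1}$$

The function is given explicitly in (13). For $c<\pi/\sqrt8$, the estimator is computed in the following steps.

1) Choose $\eta$ and $\theta$ with $\theta>2c'/\pi$, where $c'=(1+2\eta)c$, and with $\theta^2+2\eta<1/2$.

2) Take $W$ from Lemma 2.3 and define $V$ by $\mathcal FV(\xi)=e^{\xi^2/2}\mathcal FW(\xi)$.

3) For each $t\in[0,u^2]$ that is a multiple of $u^{-2}$, compute
$$\hat T_\pm(s,z)=\sup_{s'\in I,\,|s'-s|<1}\exp\Big\{-\frac{[\hat B_\pm\{s',z\,r(s'-s)\}]^2+\kappa u^2(s'-s)^2}{2}\Big\}.$$

4) Compute
$$\hat\Lambda^t=\frac{\sqrt\kappa}{2\pi}\sum_\pm\int_{\mathbb R}\int_{|z|\le z_n}\hat T_\pm(s,z)V(z)\,dz\,ds .$$

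5) Set $\hat G(t)=\exp\{-\max(\hat\Lambda^t,0)\}$ on the grid. Extend it as a right-continuous step function that vanishes for $t<0$. If a quantity above is undefined, set $\hat G\equiv1/2$.

**THEOREM 2.2** *Assume (A3) and (A4). If $c<\pi/\sqrt8$, this estimator satisfies*
$$\sup_{P\in\mathcal P(\omega_c)}\mathsf E\sup_t|\hat G(t)-G_{n,P}(t)|\to0 .$$

The purpose of the estimator is to establish the threshold. We make no claim about its finite sample performance.

## 3 The threshold in PLMs

Suppose that $Y=\mathbf U^\top\beta+\widetilde Y$, where $\mathbf U$ takes values in a fixed bounded set $\mathcal U$ and the $p$-quantile of $\widetilde Y$ given $(\mathbf U,X)$ is $l(X)$. Let $\tilde l_h$ be the smoother computed from $(X_i,Y_i-\mathbf U_i^\top\hat\beta)$. Let $\bar l_h$ be the population smoother for $(X,\widetilde Y)$.

Theorem 2.1 applies even when $\beta$ is known, because $\mathbf U$ may be independent of $(X,\widetilde Y)$. In the other direction, deconvolution amplifies errors by a power of $n$, so the error in $\hat\beta$ could matter. A root-$n$ error is small enough.

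**PROPOSITION 3.1** *Assume (A3), (A4) and $c<\pi/\sqrt8$. Consider a family of PLMs in which $(X,\widetilde Y)$ has its law in $\mathcal P(\omega_c)$ and $\hat\beta-\beta=\mathcal O_p(n^{-1/2})$ uniformly. Then $\hat G$, computed from $(X_i,Y_i-\mathbf U_i^\top\hat\beta)$, is uniformly consistent in Kolmogorov distance for the distribution of*
$$\sigma^{-1}\sup_{\mathbf u\in\mathcal U,\ x\in J}\big|\mathbf u^\top(\hat\beta-\beta)+\tilde l_h(x)-\bar l_h(x)\big| .$$

The rate of $\hat\beta$ is an assumption here. We do not derive it from (A1) and (A2).

## 4 A comparison of bootstrap and asymptotic bands

Gumbel bands start from a Gaussian approximation. Its unweighted version, with the true densities inserted, is
$$G^0(t)=\mathsf P\Big\{\sup_{x\in J}|Z(x/h)|/m(x)\le t\Big\}.$$
The *pairs bootstrap* resamples the $(X_i,Y_i)$ and uses $G^*(t)=\mathsf P^*(\sup_J|l_h^*-l_h|\le\sigma t)$.

The *residual bootstrap* is that of Härdle, Ritov and Song (2009, equation (5)). Let $\hat F(\cdot|X_i)$ put mass proportional to $K_h(X_j-X_i)$ on $Y_j-l_h(X_i)$. With independent uniform variables $U_i$, put
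$$Y_i^*=l_g(X_i)+\hat F^{-1}(U_i|X_i),\qquad G^*(t)=\mathsf P^*\big(\sup\nolimits_J|l_h^*-l_g|\le\sigma t\big).$$
The pilot bandwidth $g$ satisfies a condition of the form (A4), and $g\ge hn^\zeta$ for some $\zeta>0$. For either bootstrap, let $d^*_\alpha$ be the $(1-\alpha)$-quantile of $G^*$.

**THEOREM 4.1** *Assume (A3) and (A4), and let $\omega$ be a logarithmic modulus. Consistency refers to the Kolmogorov distance from $G$.*

*(a) $G^0$ is consistent uniformly over $\mathcal P(\omega)$ if and only if $\omega(h)\log n\to0$.*

*(b) The pairs bootstrap is consistent uniformly over $\mathcal P(\omega)$ if and only if $\omega(h)\sqrt{\log n}\to0$. This condition is also necessary for the residual bootstrap.*

*(c) Suppose $\limsup\omega(h)\sqrt{\log n}=\infty$. There is a fixed $P\in\mathcal P(\omega)$, with $X$ uniform, $Y$ independent of $X$, and $l\equiv0$, such that for both bootstraps and every $\alpha\in(0,1)$,*
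$$\liminf_{n\to\infty}\mathsf P\big\{|l_h(x)-l(x)|\le\sigma d_\alpha^*\ \text{ for all }x\in J\big\}=0 .$$

In (c) there is no bias, and $m\equiv1$, so weighting by the true densities changes nothing. The example does not satisfy the quadratic expansion assumed by Härdle, Ritov and Song. It shows that this expansion cannot be replaced by continuity.

## 5 Appendix

We use the following published results.

**(T1)** Let a uniformly bounded VC-type class satisfy $\mathsf E\varphi^2\le v$, where $v\ge1/n$. Then the centred sums over $n$ i.i.d. observations have expected supremum norm at most $C(\sqrt{nv\log n}+\log n)$. The constant depends only on the bound and the VC characteristics (Giné and Guillou, 2001, Proposition 2.1).

**(T2)** The uniform empirical process can be coupled to a Brownian bridge with uniform error $\mathcal O_p(n^{-1/2}\log n)$. The first $n$ partial sums of i.i.d. bounded centred variables can be coupled to a Brownian motion of the same variance with error $\mathcal O_p(\log n)$ (Komlós et al., 1975, 1976).

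**(T3)** A fixed continuous centred Gaussian field on a compact set, with maximal variance $S$, exceeds $v$ with probability at most $\exp\{-v^2(1+o(1))/(2S)\}$ as $v\to\infty$ (Adler and Taylor, 2007, Theorem 2.1.1). Moreover (Leadbetter et al., 1983, Theorem 12.2.9),
$$\mathsf P\big(\max\nolimits_{[0,1]}Z>v\big)\sim\frac{\sqrt\kappa}{2\pi}e^{-v^2/2}. \tag{2}$$

**(T4)** Let each of finitely many events $\mathcal A_j$ be independent of $\{\mathcal A_i:|i-j|>5\}$. The probability that none occurs differs from $\exp\{-\sum_j\mathsf P(\mathcal A_j)\}$ by at most
$$\sum_{|i-j|\le5}\mathsf P(\mathcal A_i)\mathsf P(\mathcal A_j)+\sum_{0<|i-j|\le5}\mathsf P(\mathcal A_i\cap\mathcal A_j)$$
(Arratia et al., 1989, Theorem 1).

**(T5)** If $\varphi$ is entire of exponential type at most $\Omega$ and bounded on $\mathbb R$, then for $y\ne0$ (Koosis, 1988, Chapter III),
$$\log|\varphi(x+iy)|\le\Omega|y|+\frac1\pi\int\frac{|y|\log|\varphi(v)|}{(v-x)^2+y^2}\,dv .$$

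### Proof of Lemma 2.1

Put $\xi_i=\mathbf 1\{Y_i\le l(X_i)\}-p$. This variable is independent of $X_i$. For $x$ and $y$ as in the lemma, the functions
$$K\{(x-X)/h\}\,[\mathbf 1\{Y\le y\}-\mathbf 1\{Y\le l(X)\}] \tag{3}$$
form a bounded VC-type class with second moments $\mathcal O(h^2)$. By (T1), replacing $\mathbf 1\{Y_i\le y\}-p$ with $\xi_i$ in the centred, normalised sum costs $\mathcal O_p(\sqrt{h\log n})$.

Define a uniform variable to be $pF_X(X_i)$ if $\xi_i>0$, and $p+(1-p)F_X(X_i)$ otherwise. Then $n^{-1/2}\sum_i\xi_i\mathbf 1\{X_i\le x\}$ is a linear combination of three values of the empirical process of these variables. By (T2) and a covariance calculation, uniformly in $x$,
$$\sum_i\xi_i\mathbf 1\{X_i\le x\}=\sqrt{np(1-p)}\int_0^x\sqrt{f_X}\,d\mathbb B+\mathcal O_p(\log n).$$
After integration by parts against the kernel and normalisation, the error is $\mathcal O_p(\sigma\log n)$.

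Next replace $\{f_X(v)/\bar f_X(x)\}^{1/2}$ by 1 in the stochastic integral. The integrand changes by a function of total variation $\mathcal O(h)$ supported on an interval of length $2h$. By Lévy's modulus of continuity, the normalised error is $\mathcal O_p(h\sqrt{\log n})$. What remains is $Z(x/h)$, after Brownian scaling.

Finally, (T1) gives $\hat f_X-\bar f_X=\mathcal O_p(\sigma\sqrt{\log n})$, while $H+Z=\mathcal O_p(h/\sigma)$. Using $\hat f_X$ in the denominator therefore costs another $\mathcal O_p(h\sqrt{\log n})$. □

We record some consequences. Put $\rho=\sqrt h\log n$. Let $\mathcal E$ be the event that $\sup_I|Z|\le2u$ and that $|\hat H-H-Z|\le\rho$ for $x\in J$, $|y-l(x)|\le2\lambda h$. Then $\mathsf P(\mathcal E)\to1$. For $|y-l(x)|\le3\lambda h$,
$$\sigma\,\partial_yH(x,y)=\bar f_X(x)^{-1/2}\int K_h(x-v)f(y|v)f_X(v)\,dv=m(x)\{1+\mathcal O(\omega(h))\}. \tag{4}$$
Since $\sigma(z_n+u^2)=o(h)$, all arguments in the definition of $B_\pm$ are within $2\lambda h$ of $l(x)$. Differentiation and (A2) give
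$$B_\pm(s,z)=t\,m(x)\{1+\mathcal O(\omega(h))\},\qquad|\partial_tB_\pm|\le C,\qquad|\partial_zB_\pm|\le\bar w\overset{\rm def}=e^{\omega(h)}-1. \tag{5}$$
We extend $B_\pm$ to all real $z$ by keeping it constant beyond $\pm2z_n$.

On $\mathcal E$, monotonicity in $y$ gives, for $|z|\le z_n$,
$$Q\{s,z-Z(s)-\rho\}\le\hat Q(s,z)\le Q\{s,z-Z(s)+\rho\}.$$
Hence, on $\mathcal E$,
$$\hat B_\pm(s,z)=B_\pm\{s,z-Z(s)\}+\mathcal O(\rho). \tag{6}$$
Taking $z=0$ and writing $b_\pm=B_\pm(\cdot,0)$, we also get
$$\mathsf P(-b_++\rho\le Z\le b_--\rho\text{ on }I)-o(1)\le G(t)\le\mathsf P(-b_+-\rho\le Z\le b_-+\rho\text{ on }I)+o(1). \tag{7}$$

### Proof of Lemma 2.2

We first show that
$$\Lambda_\gamma(b)\le\Lambda_{\gamma'}(b)\le\sqrt{\gamma/\gamma'}\,\Lambda_\gamma(b),\qquad0<\gamma'\le\gamma. \tag{8}$$
A strict superlevel set of the integrand of $\Lambda_\gamma$ is a union of open intervals centred at points $s'$. Passing to $\gamma'$ dilates each interval by at most $\sqrt{\gamma/\gamma'}$. The dilated interval lies in the $\sqrt{\gamma/\gamma'}$-dilate of the component that contained it. So the measure of the set grows by at most this factor. Integration over levels gives (8).

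By passing to subsequences, assume that $t\min_Jm/u$ converges in $[0,\infty]$.

Suppose the limit is less than 1. The functions $m$ are equicontinuous and bounded away from zero. Hence $b_+\le(1-a)u$ on an interval of length $ak$, and $\Lambda(b_+)\to\infty$. The probability in the lemma tends to zero, as one sees from the independent values of $Z$ at points 2 apart. This settles the first case.

Otherwise choose $\eta_n\to0$ with $\eta_nu^2\to\infty$ and $b_\pm\ge(1-\eta_n)u$. By (2), with probability tending to one,
$$|Z(s)|\le(1+\eta_n)u\quad\text{for all $s$ within distance 2 of }I. \tag{9}$$
We may therefore replace $b_\pm$ by $[b_\pm]$. Put $v_0=(1-2\eta_n)u$, and call $s$ *high* if $|Z(s)|\ge v_0$.

*Exceptional events.* Fix a small $\varepsilon>0$. For $s_0\in(0,1)$, call a unit interval *bad* if it contains a high point $s$ for which one of the following holds:

(i) $|Z''(s')+\kappa Z(s)|>\varepsilon\kappa u$ for some $s'$ with $|s'-s|\le s_0$;

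(ii) some $s'$ with $s_0\le|s'-s|\le10$ is high.

We claim that $s_0$ can be chosen so that a unit interval is bad with probability $\mathcal O(k^{-1-a})$. Put $D=Z''(s')+\kappa Z(s)$. Its covariance with $Z(s)$ is $r''(s'-s)+\kappa$, which tends to zero with $s'-s$. Choose a small $b_1>0$, and then $s_0$, so that $Z(s)\pm b_1D$ has variance at most $1+b_1\varepsilon\kappa$. Under (i), one of the fields $\pm Z(s)\pm b_1D$ exceeds $\{1+b_1\varepsilon\kappa-o(1)\}u$. Under (ii), one of the fields $\pm Z(s)\pm Z(s')$ reaches $2v_0$, and their variances are bounded by a constant less than 4. The claim follows from (T3).

*Peaks.* Call $s$ a *peak* of $Z$ if $Z'(s)=0$, $Z(s)\ge v_0$, and $Z''<0$ on $[s-s_0,s+s_0]$. The peaks of $Z$ and of $-Z$ are more than $s_0$ apart. Their number in a unit interval is therefore bounded, and it is at most one unless the interval is bad. In an interval that is not bad, an interior maximum above $v_0$ is a peak. The endpoints exceed $v$ with probability $o(e^{-v^2/2})$. By (2), the expected number of peaks of $Z$ per unit length with height above $v$ is thus
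$$\{1+o(1)\}\frac{\sqrt\kappa}{2\pi}e^{-v^2/2}+\mathcal O(k^{-1-a}),\qquad\text{uniformly in }v\ge v_0. \tag{10}$$

Let $N_\gamma$ count the peaks $s$ of $Z$ with
$$Z(s)^2>\inf_{s'\in I,\,|s'-s|<1}\{b_-(s')^2+\gamma\kappa u^2(s'-s)^2\}, \tag{11}$$
together with the peaks of $-Z$ that satisfy the same inequality for $b_+$. The peaks and their heights form a stationary marked point process. Integrating (10) over $s$ gives
$$\mathsf EN_\gamma=\{1+o(1)\}\sum_\pm\Lambda_\gamma(b_\pm)+o(1).$$

Let $\mathcal A_j$ be the event that $[j,j+1)$ contributes to $N_\gamma$. Then $\sum_j\mathsf P(\mathcal A_j)=\mathsf EN_\gamma+o(1)$ and $\mathsf P(\mathcal A_j)\le k^{-1+o(1)}$. By (ii), $\mathsf P(\mathcal A_i\cap\mathcal A_j)=\mathcal O(k^{-1-a})$ for $0<|i-j|\le5$. Now (T4) yields
$$\mathsf P(N_\gamma=0)=\exp\Big\{-\sum_\pm\Lambda_\gamma(b_\pm)\Big\}+o(1).$$
Here and below we use $\sup_{x\ge0}|e^{-x}-e^{-qx}|\le|\log q|$.

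*Comparison with crossings.* Suppose (9) holds and no unit interval $[j,j+1]$ within distance 2 of $I$ is bad. This has probability tending to one. For a peak $s$ and $|s'-s|\le s_0$, Taylor's formula and the failure of (i) give
$$(1-2\varepsilon)\kappa u(s'-s)^2\le2\{Z(s)-Z(s')\}\le(1+2\varepsilon)\kappa u(s'-s)^2 .$$

Suppose $Z(s')>b_-(s')$ for some $s'\in I$. The maximiser $s$ of $Z$ on $[s'-1,s'+1]$ is within $s_0$ of $s'$ and is a peak. Since $Z(s)+Z(s')\ge2v_0$, it satisfies (11) with $\gamma=1-4\varepsilon$.

Conversely, suppose a peak $s$ satisfies (11) with $\gamma=1+4\varepsilon$, with the inequality holding at the point $s'$. By (9), $|s'-s|=\mathcal O(\sqrt{\eta_n})$. Hence $Z(s')>0$ and
$$Z(s)^2-Z(s')^2\le2Z(s)\{Z(s)-Z(s')\}\le(1+4\varepsilon)\kappa u^2(s'-s)^2.$$
It follows that $Z(s')>b_-(s')$.

The same argument applies to $-Z$. The event in the lemma therefore lies between $\{N_{1-4\varepsilon}=0\}$ and $\{N_{1+4\varepsilon}=0\}$, up to a set of vanishing probability. Apply (8) and let $\varepsilon\to0$. □

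Changing a barrier by $o(1/u)$ multiplies $\Lambda$ by $1+o(1)$. Put $\Lambda^t=\sum_\pm\Lambda\{B_\pm(\cdot,0)\}$. From (5), (7) and Lemma 2.2,
$$\sup_{0\le t\le u^2}|G(t)-e^{-\Lambda^t}|\to0,\qquad|\log\Lambda^t-\log\Lambda^{t'}|\le Cu|t-t'|,\qquad G(u^2)\to1. \tag{12}$$

### Proof of Lemma 2.3

Fix a small $\delta>0$. Put $R=u^2/L$ and
$$\nu=\frac{L(e^\delta-1)}{(1-\delta)(\pi/2-\delta)},\qquad\varrho_j=\frac{e^{j\delta}}{\nu\delta}.$$
Let $N$ be the least integer with $\varrho_N\ge R/\delta$, so that $N=\delta^{-1}\log u^2+\mathcal O(1)$. Let $W_0$ be an even Schwartz probability density with $\mathcal FW_0$ supported in $[-\delta,\delta]$. Define
$$\Pi(z)=\prod_{j=0}^{N-1}\frac{\cos\big(\nu\sqrt{z^2-\varrho_j^2}\big)}{\cosh(\nu\varrho_j)},\qquad W(z)=\frac{\Pi(z)W_0(uz)}{\int\Pi(v)W_0(uv)\,dv}. \tag{13}$$

The function $\Pi$ is entire, even, and real and bounded by 1 on $\mathbb R$. Its exponential type is at most $N\nu$. Since $\theta>2c'/\pi$, we have $N\nu\le(\theta-\delta)u$ for small $\delta$ and large $n$. The Paley–Wiener theorem gives the support of $\mathcal FW$.

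Put $\Psi(v)=1-\sqrt{(1-v^{-2})_+}$ for $v>0$. This function is nonincreasing, satisfies $\Psi(v)\le\min(1,v^{-2})$, and has integral $\pi/2$. Convexity of $\log\cosh$ bounds the modulus of the $j$-th factor of $\Pi(z)$ by
$$\exp\{-\Psi(\varrho_j/|z|)\log\cosh(\nu\varrho_j)\}.$$
Also $\log\cosh(\nu\varrho_j)\ge(1-\delta)\nu\varrho_j$, because $\nu\varrho_j\ge1/\delta$. Thus, for $0<|z|\le R$,
$$
\begin{aligned}
-\log|\Pi(z)|&\ge(1-\delta)\nu\sum_{j<N}\varrho_j\Psi(\varrho_j/|z|)\ \ge\ \frac{(1-\delta)\nu}{e^\delta-1}\int_{\varrho_0}^{\varrho_N}\Psi(v/|z|)\,dv\\
&\ge\frac{(1-\delta)\nu}{e^\delta-1}\Big(\frac\pi2|z|-\varrho_0-\frac{z^2}{\varrho_N}\Big)\ \ge\ L|z|-C .
\end{aligned}
$$
The first inequality holds for all $z\neq0$, and its right side is nondecreasing in $|z|$. Therefore $|\Pi(z)|\le Ce^{-\min(L|z|,u^2)}$ on $\mathbb R$.

For $|z|\le\varrho_0$ all factors are positive. Since $\log\cosh$ is 1-Lipschitz,
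$$\log\Pi(z)\ge-\nu z^2\sum_j\varrho_j^{-1}\ge-C\nu^2z^2.$$
As $\nu=o(u)$, we have $\Pi(z/u)\to1$ for each fixed $z$. Substitute $z/u$ for $z$ in the integrals. Dominated convergence, with dominating function $CW_0$, shows that the denominator of $W$ is $\{1+o(1)\}/u$ and proves (1). The moment bounds follow from $|W(z)|\le CuW_0(uz)$. □

### Proof of Theorem 2.2

Each derivative of $\mathcal FW$ is bounded, and $e^{\theta^2u^2/2}=k^{\theta^2}$. Integration by parts in the inverse transform gives, for every $j$,
$$|V(z)|\le C_ju^{j+1}k^{\theta^2}(1+|z|)^{-j}.$$
Hence $\int|V|\le k^{\theta^2+o(1)}$, and $\int_{|z|>z_n}|V|$ decays faster than any power of $n$. By construction $V*\phi=W$, where $\phi$ is the standard normal density.

Put $\zeta_s(s')=Z(s')-r(s'-s)Z(s)$. The process $\zeta_s$ is independent of $Z(s)$. Define
$$T_\pm(s,z)=\sup_{s'\in I,\,|s'-s|<1}\exp\Big\{-\frac{[B_\pm\{s',z\,r(s'-s)-\zeta_s(s')\}]^2+\kappa u^2(s'-s)^2}{2}\Big\},$$
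$$\widetilde\Lambda^t=\frac{\sqrt\kappa}{2\pi}\sum_\pm\int_{\mathbb R}\int_{\mathbb R}T_\pm\{s,z-Z(s)\}V(z)\,dz\,ds .$$
Because of the truncation $[\cdot]$, we have $T_\pm\le k^{-1+2\eta}$. The integral over $s$ extends over a set of length $\mathcal O(k)$.

*Approximation error.* By (6), on $\mathcal E$ and for $|z|\le z_n$,
$$\hat T_\pm(s,z)=T_\pm\{s,z-Z(s)\}\,e^{\mathcal O(u\rho)}.$$
Therefore $|\hat\Lambda^t-\widetilde\Lambda^t|\le k^{2\eta+\theta^2-1/2+o(1)}=\mathcal O(k^{-a})$, uniformly in $t$.

*Variance.* The inner integrals at points more than 4 apart are independent. Hence
$$\mathsf{Var}\,\widetilde\Lambda^t\le Ck\,\big(k^{-1+2\eta+\theta^2+o(1)}\big)^2=\mathcal O(k^{-a}).$$

*Mean.* Given $\zeta_s$, the inner integral has expectation $\int T_\pm(s,z)W(z)\,dz$. We have $\bar w\sim c/\log u^2$, so $(1+\eta)u\bar w\le L$ for large $n$. By (5) and the truncation,
$$|\log T_\pm(s,z)-\log T_\pm(s,0)|\le\min\{(1+\eta)u\bar w|z|,\ u^2\}\le\min(L|z|,u^2). \tag{14}$$
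By (1), the conditional expectation is $T_\pm(s,0)\{1+o(1)\}$, with a deterministic bound on the $o(1)$ term.

It remains to remove $\zeta_s$. Let $D_s=\sup_{|s'-s|\le1}|\zeta_s'(s')|$. Its law does not depend on $s$ and has Gaussian tails. Deleting $\zeta_s(s')$ changes the exponent in $T_\pm(s,0)$ by at most
$$2u\bar wD_s|s'-s|\le\tfrac12\bar w\kappa u^2(s'-s)^2+2\bar wD_s^2/\kappa .$$
With $b_\pm=B_\pm(\cdot,0)$, it follows that
$$\Lambda_{1+\bar w}(b_\pm)\,\mathsf Ee^{-2\bar wD_0^2/\kappa}\le\frac{\sqrt\kappa}{2\pi}\int\mathsf ET_\pm(s,0)\,ds\le\Lambda_{1-\bar w}(b_\pm)\,\mathsf Ee^{2\bar wD_0^2/\kappa}.$$
Both outer expectations tend to 1. By (8), $\mathsf E\widetilde\Lambda^t=\Lambda^t\{1+o(1)\}$.

The grid has $\mathcal O(u^4)$ points. Chebyshev's inequality and a union bound give $\hat\Lambda^t=\Lambda^t\{1+o(1)\}+o_p(1)$ simultaneously on the grid. Now (12) gives $\sup_t|\hat G(t)-G(t)|=o_p(1)$. This loss is bounded, so its expectation tends to zero. □

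### Proof of Theorem 2.1 and Corollary 2.1

Since $c>\pi/\sqrt8$, we can choose $c'<c''<c$, $\theta\in(2^{-1/2},1)$ and $\delta\in(0,1)$ with
$$\theta+\delta<\frac{2c'(1-\delta)}{\pi}.$$
Put
$$L=\frac{c'u}{\log u^2},\qquad w=\frac{c''}{\log u^2},\qquad R=u^{1-\delta},\qquad A(z)=L\min\{|z|,(2R-|z|)_+\}.$$

**Step 1: a measure that imitates a point mass.** Put $\Omega=(\theta+\delta)u$. Let $\varphi$ be a Schwartz function with $\mathcal F\varphi$ supported in $(-\Omega,\Omega)$ and $|\varphi|\le e^{-A}$ on $\mathbb R$. Let $\varrho=u^{\delta-1}$. On the circle $|x+iy|=\varrho$ we have $(v-x)^2+y^2\le(|v|+\varrho)^2$. Moreover,
$$\int_0^R\frac{v\,dv}{(v+\varrho)^2}\ge\log(R/\varrho)-1=(1-\delta)\log u^2-1 .$$
On this circle, (T5) gives
$$\log|\varphi(x+iy)|\le|y|\Big[\Omega-\frac{2L}{\pi}\{(1-\delta)\log u^2-1\}\Big]\le-au|y| .$$
The function $\log|\varphi|$ is subharmonic. Averaging over the circle yields
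$$|\varphi(0)|\le\varepsilon_n\overset{\rm def}=\exp(-a_0u^\delta)$$
for a constant $a_0>0$. Note that $\varepsilon_n=k^{-o(1)}$ and $u^2\varepsilon_n\to0$.

On the Schwartz functions with spectrum in $(-\Omega,\Omega)$, normed by $\sup|e^A\varphi|$, evaluation at zero thus has norm at most $\varepsilon_n$. The Hahn–Banach and Riesz theorems provide a measure $\mu_0$ with
$$\int e^{-A}\,d|\mu_0|\le\varepsilon_n,\qquad\mathcal F\mu_0=1\ \text{ on }(-\Omega,\Omega).$$
Its real part has the same properties, so we take $\mu_0$ real. Its total variation is at most $e^{LR}=k^{o(1)}$.

Put $C_0=4/\delta$ and $d\mu=e^{-\delta^2z^2/8}\,\mathbf 1\{|z|\le C_0u\}\,d\mu_0$. The Gaussian factor convolves $\mathcal F\mu_0$ with the $N(0,\delta^2/4)$ law. That law gives mass at most $k^{-4}$ to $\{|\xi|\ge\delta u\}$. The indicator removes total variation at most $k^{-4+o(1)}$. Hence
$$\int e^{-A}\,d|\mu|\le\varepsilon_n,\qquad|\mathcal F\mu(\xi)-1|\le k^{-2}\quad\text{for }|\xi|\le\theta u. \tag{15}$$

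**Step 2: two priors.** Write $\mu=\mu^+-\mu^-$. Let $\mathrm{Unif}$ be the uniform law on $[-C_1u,C_1u]$, where $C_1=C_0+3$. With $\boldsymbol\delta_0$ the point mass at zero, define the probability measures
$$\pi_1=\frac{\boldsymbol\delta_0+\mu^-+\varepsilon_n\mathrm{Unif}}{\Sigma_1},\qquad\pi_0=\frac{\mu^++\varepsilon_n\mathrm{Unif}}{\Sigma_0}.$$
The normalising constants satisfy $1\le\Sigma_1\le k^{o(1)}$. By (15), $|\Sigma_1-\Sigma_0|\le k^{-2}$, and
$$\pi_1\{0\}\ge\frac1{\Sigma_1},\qquad\int e^{-A}\,d\pi_0\le\frac{3\varepsilon_n}{\Sigma_1}. \tag{16}$$

Fix $\delta'\in(0,1/2)$ with $\theta^2/(1+\delta')>1/2$. Let $q(z)=\exp\{-S(z-z_*)^2/2\}$, where $|S-1|\le\delta'$ and $z_*\in\mathbb R$. We claim that, uniformly in $S$ and $z_*$,
$$\frac{\int q\,d\pi_1}{\int q\,d\pi_0}=1+\mathcal O(k^{-1/2-a}). \tag{17}$$
It suffices to bound $|\int q\,d(\boldsymbol\delta_0-\mu)|$ relative to $\varepsilon_n\int q\,d\mathrm{Unif}$.

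By Fourier inversion and (15), the first quantity is at most
$$Ck^{-2}+k^{o(1)}e^{-\theta^2u^2/(2S)}\le k^{-\theta^2/(1+\delta')+o(1)}.$$
If $|z_*|\le C_1u$, the second quantity is at least $a\varepsilon_n/u=k^{-o(1)}$, and (17) follows.

If $z_*>C_1u$, the maximum of $q$ on $[-C_0u,C_0u]$ is at most $e^{-S(3u-1)^2/2}\le k^{-4}$ times its minimum on $[C_1u-1,C_1u]$. Again (17) follows. The case $z_*<-C_1u$ is symmetric.

**Step 3: the regression models.** Let $X$ be uniform. Pack $J$ with as many adjacent cells of length $8h$ as possible. Let their centres be $x_j=hs_j$, $j=1,\ldots,k'$, so that $k'\asymp k$. Define $b_0$ and $t$ by
$$k'\{1-\Phi(b_0)\}=u\Sigma_1,\qquad t=\frac{b_0}{1-w}.$$
Then $b_0\sim t\sim u$. We use the following continuous, piecewise linear functions.

- The dip $\tau(y)$ vanishes outside $[\sigma/u,\sigma t]$ and equals 1 on $[2\sigma/u,\sigma t-\sigma/u]$.
- The cut-off $\chi(x)$ equals 1 within distance $h$ of a centre. It vanishes at distance at least $2h$ from all centres.
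- The probability densities $\psi_\pm$ on $[-p,1-p]$ vanish for $\pm y\le h$ and are constant for $\pm y\ge2h$.

For $\vartheta\in[-C_1u,C_1u]^{k'}$ put
$$\Delta(x)=\frac{\sigma}{\|K\|^2}\sum_j\vartheta_jK\Big(\frac{x-x_j}h\Big),$$
$$f_\vartheta(y|x)=1-w\chi(x)\tau(y)+\Delta(x)\{\psi_+(y)-\psi_-(y)\},\qquad y\in[-p,1-p].$$
Spread the missing mass $w\chi(x)\int\tau$ uniformly on $[1,2]$. For $|y|\le h$, the conditional distribution function is
$$p+y-w\chi(x)\int_0^y\tau-\Delta(x). \tag{18}$$

We check that these laws lie in $\mathcal P(\omega_c)$. Since $\chi=1$ on the support of $\Delta$, the curve solves $l-w\int_0^l\tau=\Delta$. Hence $l=\mathcal O(\sigma u)$ and $l'=\mathcal O(\sigma u/h)=o(1)$. Also $l'$ is Lipschitz with constant $\mathcal O\{\sigma(u+wu^3)/h^2\}$. This is $o(1)$ when $nh^5\ge\log^3n$.

On the strip, $\log f_\vartheta$ has oscillation $w\{1+o(1)\}\le\omega_c(n^{-2})$, because $\log u^2\sim\log\log n$. This verifies (A2) at distances at least $n^{-2}$. The function is also Lipschitz with constant $\mathcal O(n)$. At a distance $d<n^{-2}$ its increments are therefore $\mathcal O(\sqrt d)$, which is at most $\omega_c(d)$ for large $n$.

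**Step 4: the values of $G(t)$ are separated.** Put $\bar\chi=K_h*\chi$ and $z_0=\bar l_h/\sigma$. In cell $j$, formula (18) gives
$$H(s,\sigma z)=z-w\bar\chi(s)\,\sigma^{-1}\!\int_0^{\sigma z}\tau-\vartheta_jr(s-s_j).$$
The slope in $z$ lies in $[1-w,1]$, so $|\vartheta_j|r(s-s_j)\le|z_0|\le|\vartheta_j|/(1-w)$. The barriers $b_\pm=B_\pm(\cdot,0)$ are
$$b_+=t-w\bar\chi\,(t-|z_0|)_++\mathcal O(w/u),\qquad b_-=t-w\bar\chi\,(t-|z_0-t|)_++\mathcal O(w/u). \tag{19}$$
We claim that throughout cell $j$,
$$b_\pm\ge b_0+A(\vartheta_j)/b_0-\mathcal O(w/u). \tag{20}$$

If $|\vartheta_j|>2R$, then $A(\vartheta_j)=0$ and the claim is immediate. Otherwise $|z_0|\le3R=o(t)$, and $A(\vartheta_j)/b_0\le\{c'/c''+o(1)\}w|\vartheta_j|$. Up to $\mathcal O(w/u)$,
$$b_--b_0\ge w(t-3R),\qquad b_+-b_0\ge w\{t(1-\bar\chi)+\bar\chi\,r(s-s_j)|\vartheta_j|\}.$$
The first bound proves (20) for $b_-$. For $b_+$, take a fixed small neighbourhood of $s_j$ on which $\bar\chi\,r(s-s_j)$ exceeds a constant larger than $c'/c''$. There the second term suffices. In the rest of the cell, $1-\bar\chi$ is bounded away from zero, since $K>0$ on $(-1,1)$. There the first term suffices, because $R=o(t)$. This proves (20).

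Draw the $\vartheta_j$ independently from $\pi_0$. The part of $I$ outside the cells has bounded length and contributes $o(1)$ to the crossing probability. By (7), (2), (20), (16) and a union bound,
$$\mathsf E_{\pi_0}\{1-G(t)\}\le Ck'e^{-b_0^2/2}\int e^{-A}\,d\pi_0+o(1)\le Cu^2\varepsilon_n+o(1)\to0. \tag{21}$$

Now draw them from $\pi_1$. If $\vartheta_j=0$, then $b_+(s_j)=b_0+o(1/u)$ by (19). The variables $Z(s_j)$ are independent. By (7) and (16),
$$\mathsf E_{\pi_1}G(t)\le\Big[1-\frac{1-\Phi\{b_0+o(1/u)\}}{\Sigma_1}\Big]^{k'}+o(1)\le e^{-u\{1+o(1)\}}+o(1)\to0. \tag{22}$$

**Step 5: the mixtures are indistinguishable.** Let the sample size be Poisson with mean $n+n^{2/3}$. With probability tending to one, a sample of size $n$ can be drawn from it. It therefore suffices to treat the Poisson experiment. In that experiment the cells are independent under both mixtures, and the law of the data outside the cells does not depend on $\vartheta$.

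In cell $j$, the likelihood ratio of $\vartheta_j=z$ against $\vartheta_j=0$ is $\prod_i(1+ze_i)$, where
$$e_i=\frac\sigma{\|K\|^2}K\Big(\frac{X_i-x_j}h\Big)\{\psi_+(Y_i)-\psi_-(Y_i)\}=\mathcal O(\sigma).$$
Under every $\vartheta$, the sum $S=\sum_ie_i^2$ has mean
$$\frac{nh\sigma^2}{\|K\|^2}\Big(\frac1p+\frac1{1-p}\Big)\{1+o(1)\}=1+o(1)$$
and variance $\mathcal O(\sigma^2)$. So $|S-1|\le\delta'$ outside an event of probability $o(1/k)$.

When $|S-1|\le\delta'$ and $|z|\le C_1u$, we have $\sum_i|ze_i|^3=\mathcal O(\sigma u^3)=o(1/k)$. Hence
$$\prod_i(1+ze_i)=\exp\Big(z\sum_ie_i-\frac{Sz^2}2\Big)\{1+o(1/k)\}.$$
The exponential is a constant multiple of a function $q$ from Step 2. By (17), the ratio of the two mixture densities in the cell is $1+\mathcal O(k^{-1/2-a})$ on this event. Their squared Hellinger distance is therefore $o(1/k)$. Summing over the $k'$ cells shows that the total variation distance between the two mixtures tends to zero.

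**Step 6: conclusion.** Every estimator satisfies $|\hat G(t)-1|+|\hat G(t)|\ge1$. By (21), (22) and Step 5, its two Bayes risks sum to at least $1-o(1)$. This proves Theorem 2.1.

For the corollary, the probability of $\{\hat d_n>t\}$ under $\pi_0$ and that of $\{\hat d_n\le t\}$ under $\pi_1$ sum to $1-o(1)$. Up to sets of vanishing probability, $G(\hat d_n)>1-\varepsilon$ on the first event and $G(\hat d_n)<\varepsilon$ on the second. □

### Proof of Proposition 3.1

The adjusted responses differ from the $\widetilde Y_i$ by at most $d_n=\mathcal O_p(n^{-1/2})$. The new version of $\hat H(x,y)$ lies between $\hat H(x,y-d_n)$ and $\hat H(x,y+d_n)$, computed from the $\widetilde Y_i$. Since $d_n/\sigma=\mathcal O_p(\sqrt h)$, Lemma 2.1 and (4) show that $\mathcal E$ still has probability tending to one. The data enter (12) and the proof of Theorem 2.2 only through $\mathcal E$, so both remain valid.

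The linear term changes the normalised supremum by $\mathcal O_p(\sqrt h)=o_p(1/u)$. By (12), this changes its distribution function by $o(1)$. □

### Proof of Theorem 4.1

**Sufficiency in (a).** By (5), $[B_\pm(s,0)]-[t\,m(x)]=\mathcal O\{u\,\omega(h)\}$. The corresponding values of $\Lambda$ have ratio $\exp[\mathcal O\{u^2\omega(h)\}]\to1$. Apply Lemma 2.2 and (12).

**Sufficiency in (b).** Define $\hat H^*$ from the resampled pairs, keeping the original $\hat f_X$ in the denominator. This choice does not affect $l_h^*$. We repeat the proof of Lemma 2.1 conditionally on the data.

By (T1), the class (3) has empirical second moments $\mathcal O_p(h^2)$, so the first replacement again costs $\mathcal O_p(\sqrt{h\log n})$. Let $\mathbb U_n$ be the empirical distribution function of the uniform variables in that proof. Their bootstrap empirical process can be realised as an independent uniform empirical process evaluated at $\mathbb U_n(\cdot)$. By (T2) and Lévy's modulus, it is within $\mathcal O_p(n^{-1/4}\sqrt{\log n})$ of an independent Brownian bridge. After normalisation this error is
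$$\mathcal O_p\{(nh^2)^{-1/4}\sqrt{\log n}\}=\mathcal O_p(n^{-a}). \tag{23}$$
Thus $\hat H^*=H+Z+Z^*+\mathcal O_p(n^{-a})$, where $Z^*$ is a copy of $Z$ independent of the data and of $Z$.

Inverting as in (7), the bootstrap barriers for $Z^*$ are $b^*_\pm(s)=B_\pm\{s,-Z(s)\}$, up to $\mathcal O_p(n^{-a})$. By (5) and Lemma 2.2, uniformly in $0\le t\le u^2$,
$$G^*(t)=\exp\Big\{-\sum_\pm\Lambda(b_\pm^*)\Big\}+o_p(1). \tag{24}$$

The sum in (24) is $\widetilde\Lambda^t$ with $V(z)\,dz$ replaced by the point mass at zero. This corresponds to $W=\phi$. If $u\bar w\to0$, then $\int\phi(z)(e^{2u\bar w|z|}-1)\,dz\to0$. The mean and variance calculations in the proof of Theorem 2.2 then apply, using the first inequality in (14) and $\eta<1/4$. They give consistency on the grid. Monotonicity and (12) extend it to all $t$.

**The counterexample.** Put $w=\omega(n^{-2})/2$. By (A4) and the definition of a logarithmic modulus, $w\asymp\omega(h)$. Choose a subsequence $\mathcal N$ along which $u^2w\to w_2$ and $uw\to w_1$ in $[0,\infty]$. We can arrange that $w_2>0$ if the condition in (a) fails, that $w_1>0$ if the condition in (b) fails, and that $w_1=\infty$ under (c).

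For $n\in\mathcal N$, take $M=M_n\in[1,u]$, to be specified below. Choose the constant $b_0\sim u$ with $\Lambda(b_0)=M$, and put $t=b_0/(1-w)$. Let $\tau_n$ be the dip of Step 3 for these values. Thin $\mathcal N$ so that its first term is large and $h_{n'}^{1/2}\le\sigma_n/u_n$ whenever $n<n'$ are in $\mathcal N$. The dips then have disjoint supports.

Let $X$ be uniform. Let $Y$ be independent of $X$, with density
$$1-\sum_{n\in\mathcal N}w_n\tau_n(y)\qquad\text{on }[-p,1-p],$$
and with the remaining mass spread on $[1,2]$. As in Step 3, each function $\log(1-w_n\tau_n)$ has modulus $\omega$. These functions have the same sign and disjoint supports, so their sum has modulus $\omega$ too. Hence $P\in\mathcal P(\omega)$, $l=\bar l_h=0$ and $m\equiv1$.

At sample size $n\in\mathcal N$, the earlier dips lie beyond $\sqrt h$ and the later ones lie in $[0,\sigma/u]$. The functions $Q$ and $B_\pm$ do not depend on $s$. Put $z_0=Q(z)/\sigma$, so that $|z|\le|z_0|\le2|z|$. As in (19), for $|z|\le2z_n$,
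$$B_+(z)=b_0+w\min(|z_0|,t)+o(1/u),\qquad B_-(z)=b_0+w\min(|z_0-t|,t)+o(1/u). \tag{25}$$

Take $M=1$. By Lemma 2.2 and (12),
$$G(t)\to\exp(-1-e^{-w_2}),\qquad G^0(t)\to\exp(-2e^{-w_2}).$$
The limits differ when $w_2>0$. This proves necessity in (a).

**The residual bootstrap in the counterexample.** Apply Lemma 2.1 on an interval slightly larger than $J$, with each of the bandwidths $h$ and $g$. The second application gives $\sup|l_g|=\mathcal O_p(\sigma n^{-a})$. By definition,
$$\hat F(\pm\sigma t|x)=p\pm\sigma\hat f_X(x)^{-1/2}\hat B_\pm(x,0),$$
and the same identity holds at nearby values of $t$. For a sufficiently small $a$, put
$$p_i^\pm=p\pm\sigma[B_\pm\{-Z(X_i/h)\}-n^{-a}],\qquad S_\pm(x)=\frac1{n\sigma}\sum_iK_h(x-X_i)(\mathbf 1\{U_i\le p_i^\pm\}-p).$$
By (5) and (6), with probability tending to one,
$$\hat F\{l_g(x)-l_g(X_i)+\sigma t\,|X_i\}\ge p_i^+,\qquad\hat F\{l_g(x)-l_g(X_i)-\sigma t\,|X_i\}\le p_i^-$$
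for all $x\in J$ and $|X_i-x|\le h$. On this event, $|l_h^*(x)-l_g(x)|\le\sigma t$ whenever $S_-(x)<0<S_+(x)$.

Split $\mathbf 1\{U_i\le p_i^\pm\}-p$ into three parts.

- The terms $\mathbf 1\{U_i\le p\}-p$ contribute $Z^*(x/h)$ with the error (23), where $Z^*$ is an independent copy of $Z$. This follows from (T2), applied to partial sums in the order of the $X_i$, and from Lévy's modulus.
- The terms $p_i^\pm-p$ contribute $\pm\{K*B_\pm(-Z)\}(x/h)+\mathcal O_p(n^{-a})$. Indeed, $\sup|Z'|=\mathcal O_p(u)$, so integration by parts bounds the error from the empirical design by $\mathcal O_p(un^{-1/2}/h)$.
- The remaining terms are conditionally independent, centred and bounded, with variances $\mathcal O(\sigma u)$. Apply Bernstein's inequality to all runs of at most $Cnh$ consecutive design points, and sum by parts. Their contribution is $\mathcal O_p(\sqrt{\sigma u\log n})$.

Thus (24) holds for the residual bootstrap at this $t$, with "$\ge$" in place of equality and with $b_\pm^*=K*B_\pm(-Z)$.

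**Necessity in (b), and part (c).** Assume $w_1>0$, so that $w_2=\infty$. Put $\Xi=\min(|Z|,1)$ for the pairs bootstrap, and $\Xi=K*\min(|Z|,1)$ for the residual bootstrap. In both cases $\Xi$ is stationary and continuous, and $\Xi(0)>0$ almost surely. By (25), $b_+^*\ge b_0+w\,\Xi-o(1/u)$. Bounded convergence gives
$$\frac{\mathsf E\Lambda(b_+^*)}M\le\{1+o(1)\}\,\mathsf E\sup_{|s|<1}\exp\{-b_0w\,\Xi(s)-\kappa u^2s^2/2\}\to\mathsf Ee^{-w_1\Xi(0)}<1.$$
The limit is zero if $w_1=\infty$.

Also by (25), $b_-^*\ge b_0-o(1/u)$ everywhere. Moreover $b_-^*(s)\ge b_0+wt/3-o(1/u)$, unless $|Z|$ exceeds $u/4$ within distance 1 of $s$. Since $u^2w\to\infty$, we get $\mathsf E\Lambda(b_-^*)/M\to0$. These bounds are uniform in $M\in[1,u]$ and do not depend on the thinning.

For (b), take $M=1$. Then $G(t)\to e^{-1}$, whereas (24) and Jensen's inequality give $\liminf\mathsf EG^*(t)>e^{-1}$. So neither bootstrap is consistent.

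For (c), let $M\to\infty$ so slowly that $\mathsf E\sum_\pm\Lambda(b_\pm^*)\to0$ for both bootstraps. Then $G(t)\to0$, and $G^*(t)\to1$ in probability. Hence $d_\alpha^*\le t$ with probability tending to one. The coverage is therefore at most $G(t)+o(1)$, which tends to zero along $\mathcal N$. □
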